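# ESTIMATED SAMPLING DISTRIBUTIONS: CRITICAL EDGEWORTH REMAINDERS FOR THE BOOTSTRAP AND FOR ALL OTHER ESTIMATES

Claude

*Autonomous unpublished manuscript*

Let $K_n(x,G)$ be the d.f. of a root that is computed from $n$ i.i.d. observations with d.f. $G$ and depends smoothly on finitely many bounded $U$-parameters of $G$. Suppose $K_n$ has an Edgeworth expansion with bounded coefficients and remainder $O(n^{-\beta})$, uniformly over sup-norm balls of radius $n^{-1/2}\log n$. Let the first term that involves $G$ have order $n^{-j/2}$, so that $j=0$ for a centered statistic and $j=1$ for a Studentized one. The coefficients are not assumed continuous or differentiable in $G$. We show that the bootstrap estimate of $K_n$ is asymptotically minimax, at rate $n^{-(j+1)/2}$, if $\beta>1+j/2$. A subsample estimate has this property already if $\beta>1+j/2-1/(j+3)$. Neither bound can be lowered. At the first bound, there is a root for which the bootstrap is not asymptotically minimax. Below the second, there is a root for which no estimate attains even the rate $n^{-(j+1)/2}$.

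## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with d.f. $G$ and sample d.f. $\hat F_n$. A *root* $R_n$ is a function of the sample and of a parameter of $G$. Examples are the centered statistic $n^{1/2}\{\hat T_n-T(G)\}$ and its Studentized form $n^{1/2}\{\hat T_n-T(G)\}/\hat s_n$. The object to be estimated is the d.f. $K_n(x,G)$ of the root.

Beran (1982) proved that for a centered statistic the bootstrap estimate $K_n(x,\hat F_n)$ of Efron (1979) is asymptotically minimax, with rate $n^{-1/2}$. He made hypotheses of two kinds: a locally uniform Edgeworth expansion, and smoothness of its coefficients as functionals of $G$. In particular, the asymptotic scale had to be differentiable in sup-norm. For Studentized statistics he conjectured asymptotic minimaxity with rate $n^{-1}$, and pointed to a second order expansion as the means of verification. Two questions arise.

(a) When does the expansion alone make the bootstrap optimal?

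(b) When does the expansion alone allow *any* estimate to attain these rates?

Both answers depend on the exponent $\beta$ in the remainder $O(n^{-\beta})$. Under Assumption 1 below, the critical values are as follows.

| Root | Rate | Some estimate is asymptotically minimax if | The bootstrap is asymptotically minimax if |
|---|---|---|---|
| centered ($j=0$) | $n^{-1/2}$ | $\beta>2/3$ | $\beta>1$ |
| Studentized ($j=1$) | $n^{-1}$ | $\beta>5/4$ | $\beta>3/2$ |
| order $j$ | $n^{-(j+1)/2}$ | $\beta>1+\frac j2-\frac1{j+3}$ | $\beta>1+\frac j2$ |

Section 2 proves sufficiency, and Section 3 constructs examples showing that no entry can be lowered. For $\beta$ between $(j+1)/2$ and the critical values, we also determine the exact worst-case exponents of convergence.

The positive results rest on an inequality proved in Section 4: a bounded kernel whose mean is small under every distribution has small Hoeffding projections of low order. The negative results have two sources. A statistic can distinguish a resample from a sample by its ties, and this limits the bootstrap. It can also conceal its sampling distribution in interactions among $j+3$ observations, and this limits every estimate.

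Subsampling under weak hypotheses was studied by Politis and Romano (1994) and by Bickel, Götze and van Zwet (1997), and its uniform validity by Romano and Shaikh (2012). Bickel and Yahav (1988) and Bertail (1997) improved its accuracy by extrapolation, which we also use. Putter and van Zwet (1998) estimated Edgeworth expansions under conditions on the Hoeffding decomposition of the statistic. Austern and Syrgkanis (2020) gave rates for the bootstrap under bounds on the derivatives of the statistic, together with an impossibility theorem for unstable statistics. Ritov and Bickel (1990) showed, for other functionals, that information bounds can be unattainable. We know of no earlier derivation of asymptotic minimaxity from an expansion alone, or of the thresholds above.

That fast polynomial approximation forces smoothness is Bernstein's principle. Holtz, Nazarov and Peres (2011) develop it for the simulation of coins. Other borrowed devices are credited where they occur.

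Our examples are built for the purpose and imply nothing adverse about familiar statistics such as Student's $t$. For question (b), we do not decide the case where $\beta$ equals the critical value.

## 2. Asymptotically minimax estimates

### 2.1 The assumption and the main result

The observations lie in a fixed interval $\mathscr X$. Let $\|\cdot\|$ be the sup-norm and let $B_n(F,c)=\{G:\|G-F\|\le cn^{-1/2}\}$. Fix any probability $v$ on the line and put $\|f\|_v=\|f*v\|$. This covers Beran's smoothed norm and, when $v$ is a point mass, the sup-norm itself. A *kernel of degree* $\ell$ is a measurable function $h$ of $\ell$ observations, symmetrized whenever necessary. Its mean is $E_Gh$, and $U_n(h)$ is its $U$-statistic.

Fix $F$, an integer $j\ge0$, and $\alpha\in(1/2,3/2]$. The exponent in the Introduction is $\beta=j/2+\alpha$.

**ASSUMPTION 1.**

(a) The root is $R_n(X_1,\dots,X_n;\theta(G))$, where $\theta(G)$ is the mean of a bounded vector-valued kernel of fixed degree. The partial derivatives of $R_n$ in $\theta$ of each order $r\ge1$ are uniformly bounded by $C_rn^{r/2}$.

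(b) For all $G$ in $B_n(F,\log n)$,

$$\Big\|K_n(\cdot,G)-\sum_{i=0}^{j+2}n^{-i/2}A_i(\cdot,G)\Big\|_v\le Cn^{-j/2-\alpha}.\tag{2.1}$$

Here $A_0(x,G)=\Phi(x/s(G))$ and $A_i(x,G)=p_i(x,G)\varphi(x/s(G))$ for $i\ge1$. The functional $s$ is bounded away from $0$ and $\infty$, and the $p_i$ are polynomials of bounded degree with bounded coefficients.

(c) $A_0,\dots,A_{j-1}$ do not depend on $G$.

The functionals in (b) are taken to be defined for all $G$ and measurable when evaluated at $\hat F_n$. Part (a) holds for centered and Studentized statistics if $T$ is a function of $\theta$ with bounded derivatives of all orders and $\hat s_n$ is bounded away from zero. Values $j\ge2$ correspond to the higher order pivots sought in prepivoting (Beran, 1987). For expansions of the type (2.1), see Hall (1992) and, on uniformity in $G$, Song (2018).

Compared with Beran's assumption, ours asks for a power bound on the remainder, slightly larger balls, coefficients free of $n$, and part (a). It asks for no continuity or differentiability of $s$ or the $p_i$.

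The risk of an estimate $\hat K_n$ is

$$r_n(\hat K_n,G)=E_Gu\big(n^{(j+1)/2}\|\hat K_n-K_n(\cdot,G)\|_v\big).$$

Call $\hat K_n$ *asymptotically minimax* if, for every bounded, continuous, nondecreasing $u$,

$$\lim_{c\to\infty}\limsup_n\sup_{G\in B_n(F,c)}r_n(\hat K_n,G)=\lim_{c\to\infty}\limsup_n\inf_{\tilde K_n}\sup_{G\in B_n(F,c)}r_n(\tilde K_n,G).\tag{2.2}$$

In this section, orders of magnitude are uniform over $B_n(F,c)$ for each fixed $c$. Put

$$\alpha_j=\frac{j+2}{j+3},\qquad \gamma=\frac1{2\alpha_j}.$$

**THEOREM 1.** *Suppose Assumption 1 holds, and measure errors in $\|\cdot\|_v$.*

*(i) If $\alpha>\alpha_j$, the subsample estimate (2.8), suitably tuned, has error $O_p(n^{-(j+1)/2})$ and is asymptotically minimax. If $\alpha\le\alpha_j$, then for each $\varepsilon>0$ it can be tuned to have error $O_p(n^{-j/2-\gamma\alpha+\varepsilon})$.*

*(ii) If $\alpha>1$, the bootstrap estimate has error $O_p(n^{-(j+1)/2})$ and is asymptotically minimax. If $\alpha\le1$, its error is $O_p(n^{-j/2-\alpha/2+\varepsilon})$ for every $\varepsilon>0$.*

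### 2.2 Kernels with small means

For a symmetric kernel $h$ of degree $\ell$, let $h_k$ be its $k$th Hoeffding projection under $G$, and set

$$a_k^2=\binom\ell k\int h_k^2\,dG^k.$$

Hoeffding's decomposition gives $\sum_{k\ge1}a_k^2\le E_Gh^2$. It also writes $U_n(h)-E_Gh$ as a sum of orthogonal terms, the $k$th having $L^2$ norm at most $(\ell/n)^{k/2}a_k$. The first term is $n^{-1}\sum\psi_h(X_i)$, where $\psi_h=\ell h_1$ is the influence function of $G\mapsto E_Gh$.

**PROPOSITION 1.** *Suppose $|h|\le1$ and $|E_Gh|\le\eta\le1$ for every $G$ on $\mathscr X$. Then, for every $G$, every $k\le\ell$ and every $\varepsilon>0$,*

$$a_k\le C_{k,\varepsilon}\,(\ell/\eta)^\varepsilon\,\eta\,\ell^{\max(k-2,0)/2}.\tag{2.3}$$

The proof is in Section 4. Both there and here we need an interpolation bound.

**LEMMA 1.** *Let $g$ be analytic in the unit disc, with $|g|\le K$. Let $J\ge2$ and $0<J\tau\le1/2$. If $|g(i\tau)|\le\eta$ for $i=1,\dots,J$, then*

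$$|g(t)|+\tau|g'(t)|\le C_J(\eta+K\tau^J)\qquad\text{for }|t|\le\tau.$$

**PROOF.** On $|t|\le J\tau$, the function $g$ is within $2K(J\tau)^J$ of its Taylor polynomial of degree $J-1$. Lagrange interpolation therefore bounds $g$ on $|t|\le2\tau$. Cauchy's inequality then bounds $g'$. ∎

Fix $a\in(1/2,\alpha)$, which is the tuning constant in Theorem 1, and let $\delta_m=m^{-1/2}\log m$. A *test function* $w$ is a bounded smooth function with bounded derivatives of all orders and with $w'$ integrable. Put $I_i(w,G)=\int w\,d(A_i(\cdot,G)*v)$.

**LEMMA 2.** *Let $i\in\{j,j+1\}$ and let $w$ be a test function. For all large $m$ there is a kernel of degree $O(m)$, bounded by $Cm^{i/2}$, whose mean is within $Cm^{(i-j)/2-a}$ of $I_i(w,G)$ whenever $\|G-F\|\le\delta_m$.*

**PROOF.** Let $l=\lfloor m^{1-\varepsilon}\rfloor$. Integration by parts in (2.1) gives, for $r=1,\dots,j+3$,

$$\int w\,d(K_{rl}(\cdot,G)*v)=\sum_{k=0}^{j+2}(rl)^{-k/2}I_k(w,G)+O(l^{-j/2-\alpha}).$$

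Solve this Vandermonde system. It expresses $I_i(w,G)$ as $l^{i/2}$ times a fixed linear combination of the left sides, with error $O(l^{(i-j)/2-\alpha})$. That error is small enough when $\varepsilon$ is small.

It remains to remove the unknown $\theta(G)$ from the left sides. Each has the form $g(\theta(G))$, where

$$g(\theta)=E_G\int w\{R_{rl}(X_1,\dots,X_{rl};\theta)+y\}\,v(dy).$$

The derivatives of $g$ of order $2J$ are $O(l^J)$. Let $\hat\theta_k$ be the average of the kernel defining $\theta$ over $k$ disjoint blocks of further observations. Then $E_Gg(\hat\theta_k)$ is the mean of a bounded kernel of degree $O(k+l)$.

By Taylor's formula, $E_Gg(\hat\theta_k)$ differs by $O((l/k)^J)$ from a polynomial in $1/k$ that has degree less than $2J$ and constant term $g(\theta(G))$. A fixed linear combination over $k=m,2m,\dots,2Jm$ thus equals $g(\theta(G))+O(m^{-\varepsilon J})$. Take $J$ large. ∎

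Lemma 2 has two consequences. First, suppose that $G$ and $G'$ tend to $F$ in sup-norm and that $E_{G'}h-E_Gh\to0$ for every fixed bounded kernel $h$. Then $I_{j+1}(w,G')-I_{j+1}(w,G)\to0$ for each $w$. The functions $A_{j+1}*v$ lie in a compact subset of $C_0(\mathbb R)$, whose points are separated by test functions. Hence

$$\|A_{j+1}(\cdot,G')-A_{j+1}(\cdot,G)\|_v\to0.\tag{2.4}$$

This applies when $G'-G\to0$ in total variation. It also applies, in probability, when $G'=\hat F_n$.

Second, there is a finite vector $\vartheta(G)$ of integrals $I_j(w,G)$ such that

$$A_j(\cdot,G)=\Psi(\cdot,\vartheta(G)),\tag{2.5}$$

where $\Psi$ has two bounded derivatives in $\vartheta$ on a uniform neighborhood of the range of $\vartheta$. For $j\ge1$, the scale $s$ is constant and $A_j$ lies in a fixed finite-dimensional space. Convolution with $v$ is injective on that space, because the Fourier transforms of its members are analytic and $\hat v\neq0$ near $0$. So $\Psi$ can be taken linear. For $j=0$, use $w(x)=\int e^{-(x-y)^2/2}v(dy)$. Then

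$$\vartheta=\int\varphi(t)\,|\hat v(t)|^2e^{-s^2t^2/2}\,dt,\tag{2.6}$$

which is a smooth function of $s$ with strictly negative derivative.

Let $m$ run through the sufficiently large powers of two. Lemma 2 supplies vector-valued kernels $q_m$ of degree $O(m)$ with

$$|q_m|\le Cm^{j/2},\qquad |E_Gq_m-\vartheta(G)|\le Cm^{-a}\quad\text{if }\|G-F\|\le\delta_m.\tag{2.7}$$

Let $M$ be the largest power of two not exceeding $n^\gamma/\log n$. The *subsample estimate* is

$$\hat K_{n,S}=\sum_{i<j}n^{-i/2}A_i+n^{-j/2}\Psi(\cdot,U_n(q_M))+n^{-(j+1)/2}A_{j+1}(\cdot,\hat F_n),\tag{2.8}$$

with $\Psi$ set to zero outside its domain. It does not depend on $F$.

### 2.3 Proof of Theorem 1

Below, $\varepsilon>0$ is arbitrarily small and may change from line to line.

*Step 1: linearization.* Let $m\le n^\gamma$. Consider a kernel $h$ of degree $O(m)$, bounded by $Cm^{j/2}$, whose mean is at most $\eta$ in absolute value under every distribution. Assume $n^{-C}\le\eta\le C$. For $2\le k\le j+3$ we have $\gamma(k-1)\le k/2$, and hence $m^{k-1}n^{-k/2}\le m/n^\gamma$. Apply Proposition 1 to these $k$, and the bound $\sum a_k^2\le Cm^j$ to the larger $k$. The result is

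$$\Big\|U_n(h)-E_Gh-n^{-1}\sum\psi_h(X_i)\Big\|_2\le Cn^\varepsilon\eta\,\frac m{n^\gamma}+Cn^{-1/2}\Big(\frac m{n^\gamma}\Big)^{j+2}.\tag{2.9}$$

By (2.7), the kernel $d_m=q_{2m}-q_m$ has mean $O(m^{-a})$ when $\|G-F\|\le\delta_{2m}$. Multiply $d_m$ by the indicator that the sample d.f. of $m$ further observations is within $\delta_{2m}/2$ of $F$. Call the product $d_m^*$, and put $e_m=d_m-d_m^*$. The inequality of Dvoretzky, Kiefer and Wolfowitz (1956) shows that, for every $D$,

$$\sup_{\text{all }G}|E_Gd_m^*|\le Cm^{-a},\qquad E_G|e_m|^2\le C_Dm^{-D}\quad\text{if }\|G-F\|\le\delta_{2m}/4.\tag{2.10}$$

Write $\psi_{m,G}$ for the influence function of $q_m$. Proposition 1 with $k=1$ and (2.10) give, for some $\kappa>0$ and all large $n$,

$$\|\psi_{2m,G}-\psi_{m,G}\|_{L^2(G)}\le Cm^{1/2-a+\varepsilon}\le Cm^{-\kappa},\qquad 2m\le n.\tag{2.11}$$

Let $\mu_n$ be a power of two of the order of $\log n$, and abbreviate $\psi_G=\psi_{\mu_n,G}$. This function is bounded by a power of $\log n$, and its covariance matrix $\Sigma_n(G)$ is bounded.

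Telescope $q_M$ and apply (2.9) to each $d_m^*$. The nonlinear parts of the initial kernel and of the $e_m$ total $O(1/n)$. Since $\gamma>1/2$, we obtain, for any power of two $M$ between $\mu_n$ and $n^\gamma/\log n$,

$$\Big\|U_n(q_M)-\vartheta(G)-n^{-1}\sum\psi_G(X_i)\Big\|_2\le Cn^\varepsilon M^{-a}+o(n^{-1/2}).\tag{2.12}$$

*Step 2: the subsample estimate.* Take $M$ as in (2.8), and $a$ close to $\alpha$. Equations (2.1), (2.5) and (2.12) give the rates in (i). If $a>\alpha_j$, the right side of (2.12) is $o(n^{-1/2})$. Let $\dot\Psi_G$ denote the derivative of $\Psi$ at $\vartheta(G)$. By (2.4), the estimate $\hat K_n=\hat K_{n,S}$ then satisfies

$$\Big\|n^{(j+1)/2}\{\hat K_n-K_n(\cdot,G)\}-\dot\Psi_G\,n^{-1/2}\sum\psi_G(X_i)\Big\|_v=o_p(1).\tag{2.13}$$

*Step 3: the bootstrap.* Now let $M$ be the largest power of two not exceeding $n^{1/2}$, and write $V_n(h)=E_{\hat F_n}h$. With probability tending to one, $\|\hat F_n-F\|\le\delta_n/4$. On this event (2.1), (2.7) and (2.10) apply to $\hat F_n$. In particular, $\vartheta(\hat F_n)=V_n(q_M)+O(n^{-a/2})$. We claim that

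$$V_n(q_M)-U_n(q_M)=O_p(n^{\varepsilon-a/2})+o_p(n^{-1/2}).\tag{2.14}$$

Let $h$ be a coordinate of $d_m^*$, of degree $\ell$. The ties among $\ell$ indices drawn with replacement from $\{1,\dots,N\}$ define a partition $\pi$. If $\pi$ has $|\pi|$ blocks, its probability is

$$P_N(\pi)=N^{|\pi|-\ell}\prod_{i<|\pi|}(1-i/N).$$

Let $h^\pi$ be obtained from $h$ by identifying the arguments within each block. Then $V_n(h)=U_n(\tilde h)$, where $\tilde h=\sum_\pi P_n(\pi)h^\pi$.

For any distribution $G'$, the sum $\sum_\pi P_N(\pi)E_{G'}h^\pi$ is a polynomial $g(z)$ in $z=\ell^2/N$, with $g(0)=E_{G'}h$. (Interpolation in $1/N$ is an idea familiar from the collision problem; see Aaronson and Shi, 2004.) Building $\pi$ one index at a time shows that, for complex $|z|\le1$,

$$\sum_\pi|P_N(\pi)|\le\prod_{i<\ell}(1+2i/\ell^2)\le e.$$

So $|g|\le Cm^{j/2}$ on the unit disc. For every positive integer $N$, (2.10) gives $|g(\ell^2/N)|=|E_{G'}V_N(h)|\le Cm^{-a}$.

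Apply Lemma 1 with $1/\tau=J!\lceil n^\varepsilon\rceil$ and $J$ large. Each node $i\tau$ corresponds to an integer $N$. We find

$$\sup_{G'}|E_{G'}(\tilde h-h)|\le Cn^{\varepsilon}m^{2-a}/n.$$

The lemma gives this when $\ell^2/n\le\tau$; otherwise the bound $Cm^{-a}$ already suffices.

Now apply (2.9), and Proposition 1 with $k=1$, to $\tilde h-h$. They give

$$\|V_n(d_m^*)-U_n(d_m^*)\|_2\le Cn^\varepsilon m^{2-a}/n+Cn^{-1/2}(m/n^\gamma)^{j+2}.$$

Sum over $m_0\le m<M$, where $m_0$ is a power of two of the order of $n^{1/(2j+8)}$. The corresponding $e_m$ contribute $O_p(1/n)$ by (2.10). Finally, $|V_n(q_{m_0})-U_n(q_{m_0})|\le Cm_0^{j/2+2}/n=O(n^{-3/4})$. This proves (2.14).

Combine (2.12) and (2.14), and use (2.1) at both $G$ and $\hat F_n$. This yields the rates in (ii). For $a>1$, together with (2.4), it shows that the bootstrap satisfies (2.13).

*Step 4: (2.13) implies (2.2).* Let $\bar r_n(G)=Eu(\|\dot\Psi_GZ\|_v)$, where $Z$ is $N(0,\Sigma_n(G))$. By (2.13) and Lindeberg's theorem, $r_n(\hat K_n,G)-\bar r_n(G)\to0$ uniformly.

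Fix $c$. Choose $G_n\in B_n(F,c)$ along a subsequence so that $\bar r_n(G_n)$ tends to $\limsup_n\sup_{B_n(F,c)}\bar r_n$. We may also assume $\Sigma_n(G_n)\to\Sigma$ and $\dot\Psi_{G_n}\to\dot\Psi$. Define

$$dG_{n,t}=(1+n^{-1/2}t\cdot\psi_{G_n})\,dG_n.$$

These distributions lie in $B_n(F,c+C|t|)$, and they form a locally asymptotically normal family with information $\Sigma$.

Take $M$ of the order of $n/\log n$, so that $\vartheta(G)=E_Gq_M+o(n^{-1/2})$. In passing from $G_n$ to $G_{n,t}$, the mean of $q_{\mu_n}$ changes by $n^{-1/2}\{\Sigma t+o(1)\}$. The mean of $q_M-q_{\mu_n}$ changes by $O(n^{-1/2}\mu_n^{-\kappa})$, as we see by differentiating along the segment and using (2.11). With (2.1) and (2.4), this gives

$$n^{(j+1)/2}\{K_n(\cdot,G_{n,t})-K_n(\cdot,G_n)\}\to\dot\Psi\Sigma t\qquad\text{in }\|\cdot\|_v.$$

The Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states the following for such a family. If a normalized vector parameter converges to $B\Sigma t$, the asymptotic minimax risk under a subconvex loss is at least the expected loss at $BZ$, where $Z$ is $N(0,\Sigma)$.

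Apply this to the values of $K_n*v$ at finitely many points, and then let the points become dense, as in Beran's Theorem 1. The right side of (2.2) is therefore at least $Eu(\|\dot\Psi Z\|_v)=\lim\bar r_n(G_n)$. Since $c$ was arbitrary, (2.2) follows. ∎

## 3. Counterexamples

In this section $\mathscr X=[-1,1]$, $F$ is uniform, and $1/2<\alpha\le1$. Let $G^+$ be the conditional distribution on $(0,1]$, and let $Q$ denote an arbitrary distribution on $(0,1]$.

For $|y|\le3/4$, let $\Phi_y$ and $\varphi_y$ be the d.f. and density of $N(0,(1+y)^2)$ if $j$ is even, and of $N(y,1)$ if $j$ is odd. For $|y|,|y'|\le1/2$ there is $c_1>0$, depending on $v$, with

$$\|\Phi_y-\Phi_{y'}\|_v\ge c_1|y-y'|.\tag{3.1}$$

This follows from (2.6) for even $j$, and from positivity of the density $\varphi*v$ for odd $j$.

### 3.1 Statistics with a prescribed expansion

**LEMMA 3.** *For $m=2,4,8,\dots$, let $g_m$ be kernels of degree $O(m)$. Suppose that, for some $\kappa\in(0,1/2)$, every $q<\infty$ and all $Q$,*

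$$|E_Qg_m|\le Cm^{-\alpha},\qquad\|g_m\|_q\le C_qm^{j/2-\kappa}.\tag{3.2}$$

*Put $b(Q)=c_0\sum_mE_Qg_m$, with $c_0>0$ so small that $|b|\le1/2$. Then there are $\delta>0$ and nonrandomized symmetric statistics $R_n$ such that*

$$\sup_{\|G-F\|\le\delta}\big\|K_n(\cdot,G)-\Phi_{n^{-j/2}b(G^+)}\big\|\le Cn^{-j/2-\alpha}.\tag{3.3}$$

By Taylor's formula in $y$, these statistics satisfy Assumption 1 for every $v$. In the notation of the Introduction they have $\hat T_n=n^{-1/2}R_n$, $T=0$ and $\hat s_n=1$.

**PROOF.** Choose $J$ with $J\kappa\ge j/2+\alpha$. Suppose first that $\lfloor n/4\rfloor$ observations from $Q$ are available, together with external randomization.

Split the observations into $J$ equal groups. Within a group, average each $g_m$ that fits over as many disjoint blocks as possible, and let $Y$ be $c_0$ times the sum of these averages. By (3.2) and the Marcinkiewicz–Zygmund inequality,

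$$|EY-b(Q)|\le Cn^{-\alpha},\qquad\|Y-EY\|_q\le C_q\sum_{m\le Cn}m^{j/2-\kappa}(m/n)^{1/2}\le C_qn^{j/2-\kappa}.$$

Let $S_0,\dots,S_{J-1}$ be the $J$ copies of $n^{-j/2}Y$, with $S_0$ truncated to $[-1/2,1/2]$. Following a standard method of removing bias (cf. Ibragimov, Nemirovskii and Khas'minskii, 1987), put

$$p(x)=\sum_{r<J}\frac1{r!}\,\partial_y^r\varphi_y(x)\Big|_{y=S_0}\prod_{i=1}^r(S_i-S_0).$$

Then $\int p=1$, and $E(p\mid S_0)$ is the Taylor polynomial of $\varphi_y$ about $S_0$, evaluated at $ES_1$. Hence $Ep$ is within $Cn^{-j/2-\alpha}$ of $\varphi_{n^{-j/2}b(Q)}$ in $L^1$.

With $\Delta=\max_i|S_i-S_0|$, we have $|p/\varphi_{S_0}-1|\le C(\Delta+\Delta^J)(1+|x|)^{2J}$. Moreover $p_-\le\varphi_{S_0}|p/\varphi_{S_0}-1|^J$. Therefore $E\int p_-=O(n^{-J\kappa})$. A draw from the density $p_+/\int p_+$ thus has the required distribution, to the required accuracy.

We now remove the randomization and the dependence on the order of the sample. Put $D=3(j+1)$ and $\delta=1/\{8(D+1)\}$. Except with exponentially small probability, both $(0,1]$ and $[-1,0]$ contain at least $n/4$ observations. On the exceptional event set $R_n=0$. Otherwise, let $H$ be the d.f. of the draw just described, averaged over all ordered selections of $\lfloor n/4\rfloor$ positive observations.

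Divide $[-1,0]$ into $D+1$ equal intervals. Each has probability at least $2\delta$. Record the counts in the first $D$ intervals modulo $l=\lfloor n^{1/3}\rfloor$, and encode them as an integer $I\in\{1,\dots,l^D\}$. Given the positive observations, every nontrivial Fourier coefficient of the vector of residues is at most $(1-c_2l^{-2})^{n/4}$ in modulus, for some $c_2>0$. So $I$ is conditionally uniform, up to an error smaller than any power of $n$.

Set $R_n=H^{-1}\{(I-\frac12)/l^D\}$. Its conditional d.f. is within $O(l^{-D})=O(n^{-j-1})$ of $H$, which proves (3.3). ∎

Both examples use a birthday bound. For $m$ independent draws from a discrete distribution whose probability vector $p$ has Euclidean norm $|p|$,

$$P(\text{no tie})\le2e^{-m|p|/60}.\tag{3.4}$$

To see this, take a group of $r=\lceil40/|p|\rceil$ draws. The number of tied pairs has mean $\lambda=\binom r2|p|^2$ and variance at most $\lambda+r^3|p|^3$. By Chebyshev's inequality, the group contains a tie with probability at least $1/2$. There are at least $m|p|/41-1$ disjoint groups.

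### 3.2 A lower bound for the bootstrap

**THEOREM 2.** *For every $j\ge0$ and $1/2<\alpha\le1$, there are symmetric statistics satisfying Assumption 1 for which, with some $c_3>0$,*

$$P_F\{\|K_n(\cdot,\hat F_n)-K_n(\cdot,F)\|_v\ge c_3n^{-j/2-\alpha/2}\}\to1.$$

*When $\alpha=1$, another estimate has error $o_p(n^{-(j+1)/2})$ uniformly over each $B_n(F,c)$. Thus the bootstrap is not asymptotically minimax.*

**PROOF.** In Lemma 3, take $g_m=m^{-\alpha}1\{\text{there is a tie among }X_1,\dots,X_m\}$. Then $b(F^+)=0$. The distribution $\hat F_n^+$ has at most $n$ atoms, so $|p|\ge n^{-1/2}$. Using (3.4) at one value of $m$ of the order of $n^{1/2}$, we find that $b(\hat F_n^+)$ exceeds a constant multiple of $n^{-\alpha/2}$. The first assertion follows from (3.1) and (3.3).

Let $\alpha=1$ and $G\in B_n(F,c)$. The atoms of $G^+$ have mass $O(n^{-1/2})$, so a tie among $m$ draws has probability $O(m^2n^{-1/2})$. Compute the estimate $Y$ of Lemma 3 from the positive observations. Its bias is $O(1/n)$, and

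$$n^{1/2}\|Y-EY\|_2\le C\sum_mm^{-1/2}\min(1,mn^{-1/4})\to0.$$

Hence $\Phi_{n^{-j/2}Y}$, with $Y$ truncated to $[-1/2,1/2]$, has the stated error. ∎

### 3.3 A lower bound for all estimates

**THEOREM 3.** *For every $j\ge0$ and $1/2<\alpha<\alpha_j$, there are symmetric statistics satisfying Assumption 1 such that, for every $c>0$ and every $\rho>j/2+\gamma\alpha$,*

$$\lim_{n\to\infty}\ \inf_{\tilde K_n}\ \sup_{G\in B_n(F,c)}P_G\{\|\tilde K_n-K_n(\cdot,G)\|_v>n^{-\rho}\}=1.\tag{3.5}$$

*Since $\gamma\alpha<1/2$, no estimate attains the rate $n^{-(j+1)/2}$.*

The estimates in (3.5) may use full knowledge of $F$ and of the statistics.

**PROOF.** *Step 1: the kernels.* Put $k=j+3$ and $N=m^2$. Let $W_m$ be a $k$-linear form on $\mathbb R^N$ whose entries are independent standard normal variables, independently for $m=2,4,8,\dots$. Write $\mathbf W=(W_m)$. For large $C$, a net argument and the union bound show that the event $\Omega$ on which

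$$\sup_{|x_i|\le1}|W_m(x_1,\dots,x_k)|\le Cm,\qquad\max|\text{entries of }W_m|\le C(\log m)^{1/2}\qquad\text{for all }m$$

has positive probability. Fix forms in $\Omega$ for the moment.

Divide $(0,1]$ into $N$ equal cells. Let $z(x)$ be plus or minus the $i$th unit vector, according as $x$ lies in the left or the right half of cell $i$. Take $k+1$ disjoint blocks of $m$ observations. Let $z_1,\dots,z_k$ be the averages of $z$ over the first $k$ blocks. Let $E_m$ be the event that the last block occupies $m$ distinct cells. Define

$$g_m=m^{k-1-\alpha}\,1_{E_m}\,W_m(z_1,\dots,z_k).$$

To check (3.2), let $p$ be the vector of cell probabilities, and put $\Lambda=1+m|p|$ and $\zeta=E_Qz(X)$. Then $|\zeta|\le\Lambda/m$, and (3.4) gives $P_Q(E_m)\le Ce^{-\Lambda/60}$. Consequently

$$|E_Qg_m|\le Cm^{k-1-\alpha}e^{-\Lambda/60}\,m(\Lambda/m)^k\le Cm^{-\alpha}.$$

For the moments, write $z_i=\zeta+\epsilon_i$ and expand the form. The term without any $\epsilon_i$ is at most $C\Lambda^km^{1-k}$. The term without any $\zeta$ has $L^q$ norm at most $C_qm^{-k/2}(\log m)^{1/2}$, by $k$ applications of the Marcinkiewicz–Zygmund inequality.

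For the mixed terms, note that $x\cdot z(X)$ is bounded by $|x|$ and has second moment at most $\Lambda|x|^2/m$. Bernstein's inequality gives $\|x\cdot\epsilon_i\|_q\le C_q\Lambda^{1/2}|x|/m$. Also, $|\epsilon_i|$ has $L^q$ norm at most $C_qm^{-1/2}$. Consider a term with $r$ arguments $\epsilon_i$, where $1\le r<k$, and condition on all but one of them. Its $L^q$ norm is at most

$$C_q\,\frac{\Lambda^{1/2}}m\cdot m\cdot\Big(\frac\Lambda m\Big)^{k-r}m^{-(r-1)/2}\le C_q\Lambda^km^{-k/2}.$$

The independent factor $1_{E_m}$ absorbs the powers of $\Lambda$. Thus $\|g_m\|_q\le C_qm^{j/2+1/2-\alpha}(\log m)^{1/2}$. Since $\alpha>1/2$, (3.2) holds, with constants that are uniform over $\Omega$.

*Step 2: a planted model.* For $\xi\in\{-1,1\}^N$, let $Q_\xi$ be uniform on the half-cells selected by $\xi$. Let $G_\xi$ be the equal mixture of $Q_\xi$ and the uniform distribution on $[-1,0]$. Then $\|G_\xi-F\|\le1/N$, and

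$$E_{Q_\xi}g_m=\chi_m\,m^{-\alpha}N^{-(k+1)/2}W_m(\xi,\dots,\xi),\tag{3.6}$$

where $\chi_m=P_{Q_\xi}(E_m)\ge1/2$ does not depend on $\xi$.

Fix a small $\varepsilon>0$, and take the sample size to be $n_m=\lfloor m^{2\alpha_j-\varepsilon}\rfloor$. Draw independently $\mathbf W$, a uniform $\xi$, and $\omega$ uniform on $[0,1/4]$. Then draw a sample $\mathbf X$ from $G_\xi$. Obtain $\mathbf W'$ from $\mathbf W$ by adding $\omega N^{-(k-1)/2}\xi^{\otimes k}$ to $W_m$.

Let $\sigma$ be the sum $\sum_{m'\ne m}E_{Q_\xi}g_{m'}$, truncated at the constant that bounds it on $\Omega$ and rounded to a multiple of $1/N$. It takes $O(N)$ values and involves neither $W_m$ nor $\omega$. We claim that

$$\text{the laws of }(\omega,\mathbf W',\mathbf X,\sigma)\text{ and }(\omega,\mathbf W,\mathbf X,\sigma)\text{ differ by }O(m^{-\varepsilon})\text{ in total variation.}\tag{3.7}$$

We use the second moment method for spiked tensors (Montanari, Reichman and Zeitouni, 2017). Condition on $\omega$, $\mathbf X$, $\sigma$ and the forms other than $W_m$. The chi-square divergence of the law of $W_m'$ from that of $W_m$ is then

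$$E\exp\{\omega^2N^{1-k}(\xi\cdot\xi')^k\}-1,$$

where $\xi$ and $\xi'$ are independent draws from the conditional law of $\xi$. The region $|\xi\cdot\xi'|\le4n_m$ contributes $O(n_m^kN^{1-k})=O(m^{-k\varepsilon})$.

For the remaining region, average over $\sigma$. Let $\mathsf P$ be the law of $\xi$ given $\mathbf X$. It fixes at most $n_m$ coordinates and leaves the others independent and uniform. The averaged law of $(\xi,\xi')$ has density

$$1\{\sigma(\xi)=\sigma(\xi')\}\big/\mathsf P\{\sigma=\sigma(\xi)\}$$

with respect to $\mathsf P\times\mathsf P$. The second moment of this density is at most the number of values of $\sigma$, which is $O(m^2)$.

Let $S$ be the part of $\xi\cdot\xi'$ coming from the unfixed coordinates. In the remaining region, $|S|>3n_m$ and $|\xi\cdot\xi'|\le4|S|/3$. Hence the exponent is at most $S^2/(9N)$. Under $\mathsf P\times\mathsf P$ we have $Ee^{S^2/(3N)}\le\sqrt3$. By the Cauchy–Schwarz inequality, this region contributes at most $Cm\exp\{-n_m^2/(2N)\}$. That is negligible, because $n_m^2/N\ge m^{1/2}$ for small $\varepsilon$ and large $m$. This proves (3.7).

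*Step 3: fixing the forms.* Suppose $\mathbf W'\in\Omega$, and construct $b$ from $\mathbf W'$. By (3.6),

$$b(Q_\xi)/c_0=\sigma+O(1/N)+\chi_mm^{-\alpha}(\omega+Z/m),$$

where $Z$ is standard normal. An estimate of $b(Q_\xi)$ that is accurate to $m^{-\alpha-\varepsilon}$ therefore yields, with $\sigma$, an estimate of $\omega$ that is accurate to $Cm^{-\varepsilon}+|Z|/m$. In the second model of (3.7), $\omega$ is independent of the other three variables. So this accuracy has probability $O(m^{-\varepsilon})$ in the first model.

For $\mathbf w\in\Omega$, let $\pi_m(\mathbf w)$ be the largest conditional probability, given $\mathbf W'=\mathbf w$, with which an estimate based on $\mathbf X$ achieves accuracy $m^{-\alpha-\varepsilon}$. Put $\pi_m=0$ off $\Omega$. Only finitely many $\xi$ and half-cells are involved, so the optimal rule can be chosen measurably.

We have shown that $E\pi_m(\mathbf W')=O(m^{-\varepsilon})$. By (3.7), $E\pi_m(\mathbf W)=O(m^{-\varepsilon})$ also. These bounds are summable over powers of two. Hence we can fix one $\mathbf w\in\Omega$ such that $\pi_m(\mathbf w)\to0$ for every small rational $\varepsilon$. Apply Lemma 3 to the corresponding kernels.

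Given $n$, take the least $m$ with $n_m\ge n$. For large $n$, every $G_\xi$ lies in $B_n(F,c)$. Any estimate of $b$ is, for some $\xi$, in error by more than $m^{-\alpha-\varepsilon}$ with probability at least $1-\pi_m(\mathbf w)$. On the other hand, by (3.1) and (3.3), minimum distance fitting converts $\tilde K_n$ into an estimate of $b$ with error at most

$$Cn^{j/2}\|\tilde K_n-K_n(\cdot,G_\xi)\|_v+Cn^{-\alpha}.$$

Since $m\le Cn^{1/(2\alpha_j-\varepsilon)}$ and $\gamma<1$, taking $\varepsilon$ small proves (3.5). ∎

**REMARKS.**

(a) The exponents in Theorems 2 and 3 match those in Theorem 1. For $1/2<\alpha<1$, the bootstrap is therefore polynomially slower than the subsample estimate in the worst case.

(b) For $j=0$, the example of Theorem 3 satisfies all of Beran's Assumption 1 at $F$, for distributions on $[-1,1]$, except differentiability of the scale. Its scale $1+b(G^+)$ is sup-norm continuous, being a uniform limit of polynomials in interval probabilities. So his differentiability condition cannot be weakened to continuity, whatever estimate is used.

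(c) For $j=1$, Theorem 1 proves the conjectured optimality of the bootstrap for every Studentized root that satisfies Assumption 1 with $\beta>3/2$. By Theorem 2, a second order expansion with remainder $O(n^{-3/2})$ does not suffice by itself.

## 4. Proof of Proposition 1

### 4.1 Poisson transforms

Let $h$ be a measurable function of finite point configurations in $\mathscr X$, with $|h|\le1$. For a finite complex measure $\nu$, define its *transform*

$$f(\nu)=e^{-\nu(\mathscr X)}\sum_{r\ge0}\frac1{r!}\int h(\delta_{x_1}+\dots+\delta_{x_r})\,d\nu^r.$$

When $\nu\ge0$, this is the mean of $h$ under a Poisson process with intensity $\nu$. Put $\Delta_xh=h(\cdot+\delta_x)-h$, and let $D^rf(\nu;x_1,\dots,x_r)$ be the transform of $\Delta_{x_1}\cdots\Delta_{x_r}h$. For $\nu\ge0$ and any complex $\sigma$ of total variation $|\sigma|$,

$$f(\nu+\sigma)=\sum_{r\ge0}\frac1{r!}\int D^rf(\nu;\cdot)\,d\sigma^r,\qquad|f(\nu+\sigma)|\le e^{2|\sigma|},\qquad\|D^rf(\nu)\|^2_{L^2(\nu^r)}\le r!.\tag{4.1}$$

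The first two relations follow by multiplying out the series. The third follows from the Fock space identity $Eh^2=\sum_r\|D^rf(\nu)\|^2/r!$. For this identity, and for the Mecke formula and marking theorem used below, see Last and Penrose (2018).

Extend the kernel of Proposition 1 to configurations by averaging over all choices of $\ell$ points. Set it to zero when there are fewer than $\ell$ points. Its transform satisfies $|f(\nu)|\le\eta$ for all $\nu\ge0$.

Put $\mu=\ell G$. On measures of total mass one, $f(\ell G')=\pi_\ell E_{G'}h$, where $\pi_\ell=P\{\mathrm{Poisson}(\ell)\ge\ell\}\ge1/2$. Differentiating in the directions $\delta_{x_i}-G$ gives

$$\pi_\ell\,k!\binom\ell kh_k(x_1,\dots,x_k)=\ell^k\int D^kf(\mu;\cdot)\prod_id(\delta_{x_i}-G).$$

Centering is a contraction in $L^2(G^k)$. Therefore

$$a_k\le C_k\|D^kf(\mu)\|_{L^2(\mu^k)}.\tag{4.2}$$

Let $L=\ell/\eta$. We may assume that $L$ exceeds any given constant, since $a_k\le1$. Write $A\lesssim B$ if $A\le C_\varepsilon L^\varepsilon B$ for every $\varepsilon>0$. Call $f$ *small* if it is the transform of a function bounded by a constant and $\sup_{\nu\ge0}|f(\nu)|\lesssim\eta$. By rescaling, we take that constant to be one in each argument.

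Lemma 1 will be used with $\tau=L^{-\varepsilon}$ and with $K$ at most a power of $L$. We choose $J$ so large that $K\tau^J\le\eta$.

### 4.2 First derivatives and Gaussian directions

Let $f$ be small. Applying Lemma 1 to $t\mapsto f(\nu+t\delta_x)$ shows that

$$Df(\cdot\,;x)\text{ is small, uniformly in }x.\tag{4.3}$$

Next suppose $|\psi|\le1$ and $\|\psi\|_{L^2(\mu)}\le1$. By (4.1) and the Cauchy–Schwarz inequality, $t\mapsto f((1+t\psi)\mu)$ is bounded by $e^{1/2}$ in the unit disc. Lemma 1 gives $|\int\psi\,Df(\mu)\,d\mu|\lesssim\eta$.

If the $L^2(\mu)$ norm of $Df(\mu)$ is at least its sup-norm, take $\psi$ to be $Df(\mu)$ normalized in $L^2(\mu)$. Otherwise use (4.3). In either case,

$$\|Df(\mu)\|_{L^2(\mu)}\lesssim\eta.\tag{4.4}$$

The second derivative is harder, because it must be bounded in Hilbert–Schmidt norm $\|\cdot\|_{HS}$. We start with atomic intensities.

**LEMMA 4.** *Let $f$ be small, and let $\lambda=\sum_{i\le N}\lambda_i\delta_{y_i}$ with $\lambda_i>0$ and $N\le L^3$. If $\Sigma$ is nonnegative definite, $\|\Sigma\|_{HS}\le1$, and $\Sigma_{ii}\le\lambda_i$ for all $i$, then*

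$$\Big|\sum_{i,i'}\Sigma_{ii'}(\lambda_i\lambda_{i'})^{1/2}D^2f(\lambda;y_i,y_{i'})\Big|\lesssim\eta.$$

**PROOF.** Let $\zeta$ be $N(0,\Sigma)$, put $\sigma=\sum\lambda_i^{1/2}\zeta_i\delta_{y_i}$, and set $g(t)=Ef(\lambda+t^{1/2}\sigma)$. By (4.1) and Wick's formula, $g$ is a power series in $t$. Its $r$th coefficient has modulus at most $(2r-1)!!/\sqrt{(2r)!}\le1$, and $2g'(0)$ is the sum to be bounded.

Let $0<t\le JL^{-\varepsilon}$. Since $(x-1)_+\le(x-\frac12)_+^2$, the negative part of $\lambda+t^{1/2}\sigma$ has mass at most

$$\Xi^2=\sum_i\big(t^{1/2}|\zeta_i|-\lambda_i^{1/2}/2\big)_+^2.$$

The diagonal bound on $\Sigma$ gives $P(\Xi>0)\le2Ne^{-1/(8t)}\le L^{-2}/2$. Moreover, $\Xi$ is a $t^{1/2}$-Lipschitz function of a standard normal vector, and its median is zero. Gaussian concentration gives $P(\Xi>x)\le e^{-x^2/(2t)}$, so that $Ee^{4\Xi^2}\le2$. By (4.1),

$$|g(t)|\le\sup_{\nu\ge0}|f(\nu)|+E(e^{2\Xi^2};\Xi>0)\le\sup_{\nu\ge0}|f(\nu)|+1/L\lesssim\eta.$$

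Apply Lemma 1 to $g(t/2)$. ∎

### 4.3 Second and higher derivatives

We claim that every small $f$ satisfies

$$\|D^2f(\mu)\|_{L^2(\mu^2)}\lesssim\eta.\tag{4.5}$$

Write $H=D^2f(\mu)$. By (4.3) and (4.4), both $\sup|H|$ and $\sup_x\|H(x,\cdot)\|_{L^2(\mu)}$ are $\lesssim\eta$. We may therefore assume that $\|H\|_{L^2(\mu^2)}$ exceeds both. Put

$$B=H/\|H\|_{L^2(\mu^2)},\qquad w(x)=\max\Big\{\int B(x,y)^2\mu(dy),\ 1/L\Big\}.$$

Then $|B|\le1$, $1/L\le w\le1$ and $\int w\,d\mu\le2$.

We replace $\mu$ by a random atomic measure whose atom sizes are adapted to $B$. For $0<t\le1$, let $y_1,\dots,y_N$ be a Poisson process with intensity $\mu/(tw)$. Put $\lambda_i=tw(y_i)$, $\lambda=\sum\lambda_i\delta_{y_i}$ and $B_{ii'}=B(y_i,y_{i'})$. Define

$$S_t=\sum_{i\ne i'}\lambda_i\lambda_{i'}B_{ii'}D^2f(\lambda;y_i,y_{i'}),\qquad g(t)=ES_t.$$

*Analytic continuation.* By the Mecke formula,

$$g(t)=\iint B(x,y)\,E\,D^2f\big(\lambda+tw(x)\delta_x+tw(y)\delta_y;\,x,y\big)\,\mu(dx)\mu(dy).$$

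A Poisson process with the random intensity $\lambda$ consists of points $z$ with multiplicities $r\ge1$. By the marking theorem, the pairs $(z,r)$ form a Poisson process with intensity

$$\kappa_t(dz,r)=e^{-tw(z)}\{tw(z)\}^{r-1}\mu(dz)/r!.$$

The inner expectation is thus the transform, on the space of pairs, of a function bounded by 4. It is evaluated at $\kappa_t+tw(x)\delta_{(x,1)}+tw(y)\delta_{(y,1)}$.

This measure is analytic in $t$. For complex $|t|\le1$, it differs from $\kappa_0\ge0$ by at most $C\int w\,d\mu+2$ in total variation. By (4.1), $g$ extends analytically to the unit disc, where $|g|\le CL^2$. Its value at the origin is

$$g(0)=\iint BH\,d\mu^2=\|H\|_{L^2(\mu^2)}.$$

*A bound for real $t$.* Let $L^{-\varepsilon}\le t\le1$ with $\varepsilon\le1/4$, and put $K=8L^{2\varepsilon}$. Except with probability smaller than any power of $1/L$,

$$N\le L^3,\qquad\sum_i\lambda_i^2\le K,\qquad\sum_{i'\ne i}\min(1,\lambda_{i'}/\lambda_i)B_{ii'}^2\le K\quad\text{for all }i.\tag{4.6}$$

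Indeed, $EN\le L^2/t$. The other two sums are Poisson sums with terms in $[0,1]$. The first has mean at most 2. The second, for a point $y_i=x$, has mean at most $\int B(x,y)^2\mu(dy)/\{tw(x)\}\le1/t$. Chernoff's bound gives each a failure probability of at most $e^{-K/2}$, and the Mecke formula supplies the union bound over $i$. Since $|S_t|\le4N^2$, the exceptional event contributes $O(1/L)$ to $g(t)$.

Assume (4.6), and order the points so that $\lambda_1\le\lambda_2\le\cdots$. Define matrices by

$$\mathsf C_{ii'}=(\lambda_i\lambda_{i'})^{1/2}B_{ii'}1\{i<i'\},\qquad\mathsf D=\operatorname{diag}(\lambda_i),$$

$$\mathsf Q=(\mathsf C^T\mathsf C+\mathsf D^2)^{1/2},\qquad\mathsf P=\mathsf C\mathsf Q^{-1}\mathsf C^T.$$

By (4.6), $(\mathsf C^T\mathsf C)_{ii}\le K\lambda_i^2$. Hence

$$\mathsf Q_{ii}\le(K+1)^{1/2}\lambda_i,\qquad\|\mathsf C\|_{HS}^2\le\|\mathsf Q\|_{HS}^2\le K(K+1).$$

The square root is operator monotone, so $\mathsf Q^{-1}\le\mathsf D^{-1}$ in the order of quadratic forms. This gives

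$$\mathsf P_{ii}\le\lambda_i\sum_{i'>i}B_{ii'}^2\le K\lambda_i.$$

Also, $\mathsf C\mathsf Q^{-1}$ is a contraction, so $\|\mathsf P\|_{HS}\le\|\mathsf C\|_{HS}$.

The matrices

$$\Sigma_\pm=(\mathsf C\pm\mathsf Q)\mathsf Q^{-1}(\mathsf C\pm\mathsf Q)^T=\mathsf P+\mathsf Q\pm(\mathsf C+\mathsf C^T)$$

are nonnegative definite. By the preceding bounds, $\Sigma_\pm/(8K)$ satisfy the hypotheses of Lemma 4. Since $\mathsf C+\mathsf C^T=(\Sigma_+-\Sigma_-)/2$, that lemma gives $|S_t|\lesssim K\eta$.

Thus $|g(t)|\le CL^{3\varepsilon}\eta$ for $L^{-\varepsilon}\le t\le1$. Lemma 1 gives a bound of the same order for $g(0)$, and (4.5) follows.

Finally, let $k\ge3$. By repeated use of (4.3), $D^{k-2}f(\cdot\,;x_3,\dots,x_k)$ is small, uniformly in $x_3,\dots,x_k$. Apply (4.5) to it, square, and integrate with respect to $\mu^{k-2}$. This gives

$$\|D^kf(\mu)\|_{L^2(\mu^k)}\lesssim\eta\,\ell^{(k-2)/2}.$$

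Together with (4.2), (4.4) and (4.5), this proves (2.3). ∎
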